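# Immune networks: exact solution under antigen load and the proliferation of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finitely connected immune network of Agliari, Annibale, Barra, Coolen and Tantari, $N$ T-cells control $\alpha N$ B-clones through diluted Hebbian patterns, and antigens act as fields on the clones. Replica theory without antigens predicts a critical surface, which we write as $\kappa=1$. We prove that this surface governs how many equilibrium responses the network can have. For $\kappa<1$ and any integrable distribution of antigens, the replica-symmetric equation has a unique solution, which gives the exact free energy and overlap distribution. In the same regime the number of macroscopically distinct responses stays bounded even if all cytokine signs and antigens are chosen adversarially. For every $\kappa>1$, with no antigens or weak ones, the Gibbs measure cannot be described by any bounded number of pure states. Replica symmetry is therefore broken throughout the cross-talk phase, beyond the breaking of spin-flip symmetry. The proofs use no interpolation bound.

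## 1. Introduction

An immune system has to answer many antigens at once. Agliari, Annibale, Barra, Coolen and Tantari [1] modelled this ability by an associative network in which each of extensively many B-clones exchanges signals with finitely many T-cells. They derived a replica-symmetric (RS) equation for the cross-talk between clones, and located the surface where, without antigens, a nonzero solution bifurcates. They expected replica symmetry to hold on one side of this surface and to fail on the other. Their calculation was later extended to other degree distributions [2].

Two parts of this picture are especially difficult to justify. The first is the response to antigens, which is the purpose of the model. Antigens make the cross-talk nonzero at every load, so there is no paramagnetic solution to compare with. The second is the nature of the cross-talk phase. Showing that the paramagnet is lost does not exclude a pair of pure states $\pm m$, described by the nonzero RS solutions computed in [1].

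Existing results do not settle either question. The general RS theorems for diluted models [3,4] require an unpercolated graph or a high-temperature condition that is linear in the interaction. Sharp transitions have been obtained for models with a symmetric reference solution [5,6], and other derivations of the Bethe formula take decorrelation as a hypothesis [7]. The Mézard–Parisi formula has now been proved [8,9] for models that obey the Franz–Leone bound [10], but we know of no such bound for the present interaction. The rigorous passage from instability to replica symmetry breaking in the Sherrington–Kirkpatrick model [11] also rests on interpolation. The recent solution of the Hopfield model [12] concerns undiluted patterns.

Here we answer both questions. Our tools have several precursors:

- We control the passage of a signal through a clone with the inequality of Ding, Song and Sun [13].
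- The entropy inequalities of Bowen [14] and of Backhausz and Szegedy [15] are made uniform over all weakly correlated measures on the random graph. Our use of their equality case follows Bowen's characterisation of Markov chains.
- Pure states are produced by pinning spins [16,17].
- Shriver [18] showed spectrally that homogeneous Markov chains beyond the Kesten–Stigum bound cannot occur on random regular graphs. We need a version in which the chain may depend on the whole graph. We obtain it from Gaussian entropies, in the spirit of [15,19].

Section 2 defines the model and states the results. Section 3 collects the properties of the random network that we need. Sections 4 and 5 treat the two sides of the critical surface, and Section 6 summarises. Three technical proofs are given in appendices.

## 2. Statistical mechanical modelling and main results

### 2.1. The model

Fix $\alpha,c,\beta>0$ and put $J=\beta/c$. There are $N$ T-cells, or *sites*, with states $\sigma_i=\pm1$, and $N_B=\lfloor\alpha N\rfloor$ clones. The cytokine variables $\xi_i^\mu$ are independent. They equal $\pm1$ with probability $c/2N$ each, and vanish otherwise. The nonzero ones are the links of a bi-partite graph $\mathcal B$. Clone $\mu$ is linked to a set $\partial\mu$ of $k_\mu$ sites, and we call $k_\mu$ its size.

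The antigen fields $\psi_\mu$ are i.i.d., independent of $\xi$, with $\mathbb E|\psi|<\infty$. With $M_\mu=\sum_i\xi_i^\mu\sigma_i$, the Gibbs measure of [1] is

$$
\omega(\sigma)=\frac1Z\exp\Big(\sum_\mu U_\mu(\sigma)+g\cdot\sigma\Big),\qquad U_\mu=\frac J2M_\mu^2,\qquad g_i=\beta\sum_\mu\psi_\mu\xi_i^\mu .
$$

We write $\nu[\cdot]$ for expectation under a law $\nu$. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, and $s(m)$ is the entropy of a spin with mean $m$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

### 2.2. The RS equation

A single clone of size $k$, whose spins feel fields $x_1,\dots,x_k$, has the law

$$
b(\tau)=\frac1{z_k(x;\psi)}\exp\Big(\frac J2M^2+\beta\psi M+\sum_lx_l\tau_l\Big),\qquad M=\sum_{l\le k}\tau_l. \tag{1}
$$

As a function of $x_0$, the sum $z_{k+1}(x_0,x_1,\dots,x_k;\psi)$ is proportional to $\cosh(x_0+u)$. This defines $u=u(x_1,\dots,x_k;\psi)$, and $|u|\le\beta|\psi|+Jk$. The RS equation for a law $W$ is

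$$
W=\text{law of }\pm u(x_1,\dots,x_k;\psi). \tag{2}
$$

Here the sign is uniform, $k$ is Poisson$(c)$, each $x_l$ is a sum of a Poisson$(\alpha c)$ number of samples from $W$, and all choices are independent. After the rescaling $u=\beta h$, this is the equation for $W(h)$ in [1].

Let $\theta_k$ be the value of $b[\tau_1\tau_2]$ when all fields in (1) vanish, and define

$$
\kappa=\alpha c^2\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\,\theta_{k+2}^2 .
$$

Fixing one spin and linearising the square by a Gaussian integral shows that $\kappa=1$ is the critical surface of [1].

### 2.3. Main results

**Theorem 1 (exact solution).** *Let $\kappa<1$. For every antigen law, (2) has exactly one solution $W$. Let $x$ be a sum of a Poisson$(\alpha c)$ number of samples from $W$. Let $b$ be the law (1), with $k$ Poisson$(c)$ and the $x_l$ independent copies of $x$. The following limits hold in probability.*

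*(i) The free energy is given by*

$$
\frac1N\log Z\to\mathbb E\,s(\tanh x)+\alpha\,\mathbb E\Big\{b\big[\tfrac J2M^2+\beta\psi M\big]+H(b)-\sum_{l\le k}s(b[\tau_l])\Big\}.
$$

*(ii) For every bounded measurable $f$,*

$$
\frac1{N_B}\sum_\mu\omega[f(M_\mu,k_\mu,\psi_\mu)]\to\mathbb E\,b[f(M,k,\psi)].
$$

*(iii) Two independent samples from $\omega$ satisfy $N^{-1}\sigma\cdot\sigma'\to\mathbb E\tanh^2x$.*

Part (ii) establishes the formula for $P(M|k,\psi)$ proposed in [1].

To count responses, call $\omega[\sigma\,|\,A]\in[-1,1]^N$ the *profile* of a set $A$ of configurations, and put $\|m\|=N^{-1}\sum_i|m_i|$. Let $n(\varepsilon,p)$ be the largest number of sets, each of Gibbs weight at least $p$, whose profiles are pairwise more than $\varepsilon$ apart.

**Theorem 2 (boundedly many responses).** *Let $\kappa<1$ and $\varepsilon>0$. There are $K<\infty$ and $\delta>0$ such that w.h.p. the unsigned graph $\mathcal B$ has the following property. For every assignment of signs to its links and every $\psi\in\mathbb R^{N_B}$,*

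$$
n(\varepsilon,e^{-\delta N})\le K .
$$

**Theorem 3 (unboundedly many responses).** *Let $\kappa>1$. There is $\varepsilon>0$ such that, for every antigen law with $\mathbb E|\psi|\le\varepsilon$ and every $K$, some $p>0$ satisfies*

$$
\liminf_{N\to\infty}\ \mathbb P\big(n(\varepsilon,p)\ge K\big)>0 .
$$

Call a sequence of laws *pure* if their covariance matrices obey $\sum_{ij}C_{ij}^2=o(N^2)$. A pure law $\nu$ with mean $m$ satisfies $\|\nu[(\sigma-m)1_A]\|=o(1)$ uniformly in $A$, by Cauchy–Schwarz applied to two replicas. Suppose $\omega$ were a mixture of a bounded number of pure laws. For fixed $p$, all profiles would then lie near the convex hull of their means, and $n(\varepsilon,p)$ would have a bound independent of $p$. Theorem 3 excludes this, and in particular excludes a pair of states $\pm m$.

All three theorems concern the unperturbed Hamiltonian.

## 3. Topological properties of the network

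### 3.1. Definitions

A *node* is a site or a clone, and distances are measured in the bi-partite graph. The local limit of $\mathcal B$ is a tree $\mathcal T$ with root site $o$. Each site has Poisson$(\alpha c)$ child clones, and each clone has Poisson$(c)$ child sites. Generation $L$, written $\mathcal G_L$, consists of the sites at distance $2L$ from $o$.

For two sites of a tree, let $\theta_{ij}$ be the product of $\theta_{k_\mu}$ over the clones between them. Then

$$
\mathbb E\sum_{j\in\mathcal G_L}\theta_{oj}^2=\kappa^L. \tag{3}
$$

Fix $D\ge2$. The *pruned graph* $\mathcal B'$ keeps all sites. It omits every clone that has size below $2$ or above $D$, is linked to a site of degree above $D$, or lies on a cycle shorter than $\log\log N$. Let $U'$ be the sum of $U_\mu$ over the remaining clones, and let $\omega'\propto e^{U'+g\cdot\sigma}$, with $g$ unchanged.

Clones of size below $2$ contribute constants, and only $o(N)$ clones lie on short cycles. Local convergence and the Poisson tails therefore give numbers $\eta_D>0$, decaying faster than any power of $D$, such that for fixed $L$, w.h.p.

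$$
\Big|\log\frac{\omega}{\omega'}\Big|\le\eta_DN\ \text{ for all signs and fields},\qquad \sum_{\mathrm{dist}_{\mathcal B'}(i,j)=2L}\theta_{ij}^2\le2\kappa^LN. \tag{4}
$$

For a node $v$ of $\mathcal B'$, the *region* $B_\ell(v)$ is the set of sites within distance $\ell$ of $v$. For a link $e=vw$, put $B_\ell(e)=B_\ell(v)\cup B_\ell(w)$. A clone lies *inside* a region if all its sites do. This happens exactly when it is within distance $\ell-1$ of $v$, or of an endpoint of $e$. For a function $F$ of regions, define

$$
\mathcal S_\ell F=\sum_vF(B_{\ell+1}(v))-\sum_eF(B_\ell(e)).
$$

A finite tree has one more node than it has links. Hence, for fixed $\ell$ and large $N$, this signed sum counts each site, and each inside clone, exactly once.

### 3.2. Entropy and correlations

**Lemma 1 (pinning [16]).** *Let $(X_j)$ be finitely many random variables with values in an alphabet $\mathcal A$. Choose $t$ uniformly in $\{0,\dots,r-1\}$, and let $S$ consist of $t$ independent uniform indices. For further independent uniform indices $j_0,\dots,j_q$,*

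$$
\mathbb E\,I(X_{j_0};X_{j_1},\dots,X_{j_q}\mid X_S)\le \frac{q\log|\mathcal A|}{r} .
$$

*Proof.* Let $a_t$ be the mean entropy of $X_{j_0}$ given $t$ random coordinates. It decreases in $t$ and lies in $[0,\log|\mathcal A|]$. The left side is the average of $a_t-a_{t+q}$. ∎

The next two lemmas are proved in Appendices A and B. In both, the objects quantified over may depend on the graph in any way.

**Lemma 2 (entropy bound).** *Fix $D,\ell$, a finite alphabet and $\delta>0$. There is $C_0$ such that w.h.p. every random assignment $X$ of letters to the sites satisfies*

$$
H(X)\le\mathcal S_\ell H+N\big(\delta+C_0\,\iota_\ell\big),\qquad \iota_\ell=\frac1{N^2}\sum_{e,e'}I\big(X_{B_\ell(e)};X_{B_\ell(e')}\big),
$$

*where $\mathcal S_\ell$ is applied to $B\mapsto H(X_B)$.*

**Lemma 3 (spectral bound).** *Fix $D,\ell$ and $\delta>0$. There is $\zeta>0$ such that w.h.p. the following holds. Let $P$ be a symmetric matrix with entries in $[-1,1]$ that vanish beyond distance $2\ell$ in $\mathcal B'$. Let $\tilde P$ be its lift to the universal cover of $\mathcal B'$. If $C\succeq0$, $C_{ii}\le1$ and $\sum_{ij}C_{ij}^2\le\zeta N^2$, then*

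$$
\operatorname{tr}(PC)\le(\|\tilde P\|_{\rm op}+\delta)N .
$$

### 3.3. From few responses to the cavity equations

Given $p_N\to0$, choose $r_N\to\infty$ with $r_N\le\log N$ and $2^{r_N}p_N\to0$. Draw a set $S$ of sites as in Lemma 1 with $r=r_N$, and draw $\sigma^*$ from $\omega$. The *sampled state* is

$$
\nu=\omega(\,\cdot\mid\sigma_S=\sigma_S^*),\qquad m=\nu[\sigma],\qquad\hat\pi=\frac1N\sum_i\delta_{m_i}.
$$

The conditioning event has weight at least $p_N$ w.h.p. By Lemma 1 and Pinsker's inequality, $\nu$ is pure in probability.

Let $\mathsf t$ be a tree with $L\ge1$ generations, carrying signs and antigens. Given $y_j\in[-1,1]$ on generation $L$, define a law on its spins by

$$
b_{\mathsf t,y}(\sigma)\propto\prod_{\mu\in\mathsf t}e^{U_\mu+\beta\psi_\mu M_\mu}\prod_{j\in\mathcal G_L}(1+y_j\sigma_j).
$$

Let $\mathsf R_L(\pi)$ be the law of $(\mathsf t,b_{\mathsf t,y})$ when $\mathsf t$ is the first $L$ generations of $\mathcal T$ and the $y_j$ are i.i.d. with law $\pi$. The root magnetisation under $\mathsf R_1(\pi)$ has law $\pi$ exactly when $\pi$ is the law of $\tanh x$ for a solution of (2). We then call $\pi$ a solution too.

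A *test function* $f(\mathsf t,b)$ is bounded, measurable, invariant under isomorphisms and uniformly Lipschitz in $b$. It vanishes unless $\mathsf t$ is a tree whose number of nodes and antigen strengths are below some fixed bound. Write $\mathcal T_i$ for the ball of radius $2L$ about $i$ in $\mathcal B$.

**Lemma 4 (cavity equations).** *Fix a test function $f$, a number $\eta>0$ and an upper bound on $\mathbb E|\psi|$. There is $\varepsilon>0$ with the following property. If $\mathbb P(n(\varepsilon,p_N)\ge K)\to0$ along a sequence of sizes, for some fixed $K$ and some $p_N\to0$, then along that sequence*

$$
\limsup\ \mathbb E\,\Big|\frac1N\sum_if(\mathcal T_i,\nu_{\mathcal T_i})-\mathsf R_L(\hat\pi)[f]\Big|\le\eta. \tag{5}
$$

The proof is in Appendix C. If the left side of (5) vanishes for all test functions, then every limit in distribution of $\hat\pi$ is supported on solutions. To see this, take $L=1$, test the root magnetisation, and remove the cut-off.

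## 4. Equilibrium analysis below the critical load

Throughout this section $\kappa<1$.

### 4.1. Transmission of signals through a tree

Define the response of site $i$ to a site $j$ whose spin is not frozen by

$$
\phi_{ij}=\tfrac12\big(\mathbb E[\sigma_i|\sigma_j=1]-\mathbb E[\sigma_i|\sigma_j=-1]\big).
$$

**Lemma 5.** *On a finite tree network with arbitrary signs and site fields in $[-\infty,\infty]$, one has $|\phi_{ij}|\le\theta_{ij}$. Moreover:*

*(a) the correlation coefficient of two unfrozen spins $\sigma_i,\sigma_j$ is at most $\theta_{ij}$ in modulus;*

*(b) $\operatorname{Var}\mathbb E[\sigma_i|\sigma_A]\le\sum_{j\in A}\theta_{ij}^2$ for every set $A$ of sites;*

*(c) changing the field at $j$ changes $\mathbb E\sigma_i$ by at most $2\theta_{ij}$.*

*Proof.* On a tree, flipping spins and whole patterns makes every sign positive, so the model is a ferromagnet. Then $\phi_{ij}\ge0$ by the FKG inequality. Theorem 1.1 of [13] implies that in any finite ferromagnet, with any fields, $\phi_{ij}$ is at most its zero-field value. Here that value is $\theta_{ij}$.

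The squared correlation coefficient equals $\phi_{ij}\phi_{ji}$, which gives (a). For (b), reveal the spins in $A$ one at a time. Revealed spins act as infinite fields, so the martingale increment at $j$ has variance at most $\theta_{ij}^2$. For (c), $\mathbb E\sigma_i$ is an average of the two conditional means, and these do not depend on the field at $j$. ∎

### 4.2. The free energy at fixed magnetisations

On $\mathcal B'$, and for $m\in[-1,1]^N$, define

$$
\Gamma(m)=\max\{H(\nu)+\nu[U']:\ \nu[\sigma]=m\}.
$$

Define $\Gamma_\mu$ in the same way for the single clone $\mu$, and let $b_\mu$ be its maximiser. Put

$$
\gamma_\mu=\Gamma_\mu-\sum_{i\in\partial\mu}s(m_i),\qquad\Gamma_{\rm B}(m)=\sum_is(m_i)+\sum_\mu\gamma_\mu .
$$

**Lemma 6.** *For fixed $D$ and $\delta>0$, w.h.p. $\Gamma(m)\ge\Gamma_{\rm B}(m)-\delta N$ for all $m$ and all signs.*

*Proof.* The functions $\Gamma$ and $\Gamma_\mu$ are concave and upper semicontinuous on a polytope, hence continuous. On the relative interior of a face of the cube, their maximisers are Gibbs laws with finite fields on the free spins. There they are smooth, and their Hessians are minus the inverse covariance matrices.

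Conjugate by $\operatorname{diag}\sqrt{1-m_i^2}$, restricted to the free spins. The Hessians of $\Gamma$ and $\Gamma_{\rm B}$ become $-R^{-1}$ and $-A$, where

$$
A=1+\sum_\mu\big(R_\mu^{-1}-1_{\partial\mu}\big)
$$

and $R,R_\mu$ are the correlation matrices of the maximisers. The matrix $A$ is the Bethe Hessian (compare [20]).

Fix $L$ and set

$$
\epsilon_i=N^{-1}+De^{4JD}\sum_{j:\,\mathrm{dist}(i,j)=2L}\theta_{ij}^2 .
$$

Consider a maximum of $\Gamma_{\rm B}-\Gamma-\sum_i\epsilon_is(m_i)$ over the cube. Suppose some spin $o$ is free there. The second-order condition on that face gives

$$
A\succeq R^{-1}+\operatorname{diag}(\epsilon_i). \tag{6}
$$

Define a vector $v$ on the first $L$ generations about $o$. Put $v_o=1$, and $v_j=R_\mu(i,j)v_i$ when $j$ is a child of $i$ through $\mu$. Put $v=0$ elsewhere, including at frozen sites and their descendants.

On a clone $\mu$ whose parent $i$ is in a generation before $L$, the vector $v$ equals $v_iR_\mu e_i$. Its contribution to $v^TAv$ is therefore minus the sum of $v_j^2$ over its children. The sum telescopes to

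$$
v^TAv=1+\sum_{\mathrm{dist}(o,j)=2L}v_j^2\sum_{\mu\text{ child of }j}\big((R_\mu^{-1})_{jj}-1\big).
$$

Now $1/(R_\mu^{-1})_{jj}$ is the relative residual variance of $\sigma_j$ after linear regression on the other spins of $\mu$. It is at least $\mathbb E\operatorname{Var}(\sigma_j|\text{others})/\operatorname{Var}\sigma_j$. This ratio is at least $e^{-4JD}$, since the others exert a field of modulus at most $JD$. Lemma 5(a) gives $|v_j|\le\theta_{oj}$, so $v^TAv<1+\epsilon_o$. But $v^TR^{-1}v\ge v_o^2/R_{oo}=1$, which contradicts (6).

The maximum is thus attained at a corner of the cube, where its value is zero. Hence $\Gamma\ge\Gamma_{\rm B}-\sum_i\epsilon_i\log2$. Apply (4) with $L$ large. ∎

### 4.3. The number of responses: proof of Theorem 2

We will choose $L$ and then $D$, depending on $\varepsilon$, and take $\delta=\eta_D$. Let $A_1,\dots,A_K$ have weights at least $e^{-\delta N}$ and profiles pairwise more than $\varepsilon$ apart. Draw $Y$ uniformly from $\{1,\dots,K\}$, and draw $\sigma$ from $\omega(\cdot|A_Y)$.

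Use Lemma 2 with error $\eta_D$ for all $\ell\le2L$. Apply Lemma 1 to the variables $\sigma_{B_{2L}(e)}$. It gives a set $S$ of sites, of size bounded independently of $K$ and $N$, such that the law $\nu$ of $\sigma$ given $\sigma_S$ has $\mathbb E\,C_0\iota_{2L}\le\eta_D$. Let $\rho$ be the law of $\sigma$ given $(\sigma_S,Y)$, and put $m=\nu[\sigma]$. By convexity and (4), for large $N$,

$$
\mathbb E\,\mathrm{KL}(\nu\|\omega')\le\mathbb E\,\mathrm{KL}(\rho\|\omega')\le2\eta_DN+|S|\log2\le3\eta_DN. \tag{7}
$$

*Step 1: $\nu$ is locally close to a Gibbs law on a tree.* On a region $B$, glue the laws $b_\mu$ of the inside clones along their common sites, keeping the means $m_i$. The resulting Markov field $\hat\nu_B$ is a Gibbs law of that tree network with suitable fields. Since $\log b_\mu-U_\mu$ is affine in the free spins,

$$
F(B):=\mathrm{KL}(\nu_B\|\hat\nu_B)=\sum_{i\in B}s(m_i)-H(\nu_B)+\sum_{\mu\text{ inside }B}\big(\gamma_\mu-\nu[U_\mu]\big).
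$$

Consequently $\mathcal S_\ell F=\Gamma_{\rm B}(m)-\nu[U']-\mathcal S_\ell H$. The Gibbs variational principle gives

$$
\mathrm{KL}(\nu\|\omega')\ge\Gamma(m)-\nu[U']-H(\nu). \tag{8}
$$

Lemmas 2 and 6 now show that $\mathcal S_\ell F\le\Delta$ for all $\ell\le2L$, where

$$
\Delta=\mathrm{KL}(\nu\|\omega')+N(2\eta_D+C_0\iota_{2L}),\qquad\mathbb E\Delta\le6\eta_DN .
$$

Put $V_\ell=\sum_vF(B_\ell(v))$ and $E_\ell=\sum_eF(B_\ell(e))$. We have $E_0=0$ and $V_{\ell+1}\le E_\ell+\Delta$.

For $\ell\ge1$, the regions $B_\ell(e)$ with $e\ni v$ have union $B_{\ell+1}(v)$ and pairwise intersection $B_\ell(v)$. The same holds for their sets of inside clones. Subadditivity of conditional entropy gives

$$
F(B_{\ell+1}(v))\ge\sum_{e\ni v}F(B_\ell(e))-(\deg v-1)F(B_\ell(v)).
$$

Summing yields $V_{\ell+1}\ge2E_\ell-DV_\ell$. The two inequalities together give $V_{\ell+1}\le2\Delta+DV_\ell$, and hence

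$$
V_{2L}\le(D+2)^{2L}\Delta. \tag{9}
$$

*Step 2: distant spins say little about $\sigma_i$.* Let $\partial_i$ be the set of sites at distance exactly $2L$ from $i$. The mean of $|\nu[\sigma_i|\sigma_{\partial_i}]-m_i|$ is the supremum of $\nu[(\sigma_i-m_i)h(\sigma_{\partial_i})]$ over $|h|\le1$. Compare $\nu$ with $\hat\nu$ by Pinsker's inequality, and apply Lemma 5(b) to $\hat\nu$. This gives

$$
\nu\big[\,|\nu[\sigma_i|\sigma_{\partial_i}]-m_i|\,\big]\le\Big(\sum_{j\in\partial_i}\theta_{ij}^2\Big)^{1/2}+2\sqrt{2F(B_{2L}(i))}. \tag{10}
$$

*Step 3: $Y$ says little more.* Colour the sites with $(D+2)^{4L}$ colours so that sites of equal colour are more than $4L$ apart. For one colour class, condition on all spins at distance at least $2L$ from the class. Under $\omega'$ the spins of the class become independent, and the law of $\sigma_i$ depends only on $\sigma_{\partial_i}$. The chain rule and convexity give

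$$
\mathrm{KL}(\rho\|\omega')\ge\sum_{i\text{ in the class}}\rho\Big[\mathrm{KL}\big(\rho(\sigma_i|\sigma_{\partial_i})\,\big\|\,\omega'(\sigma_i|\sigma_{\partial_i})\big)\Big].
$$

The expectation of the $i$th term is at least $I(\sigma_i;Y|\sigma_{\partial_i},\sigma_S)$. By (7),

$$
\sum_iI(\sigma_i;Y|\sigma_{\partial_i},\sigma_S)\le3(D+2)^{4L}\eta_DN. \tag{11}
$$

*Step 4: counting.* Conditioning additionally on $\sigma_{\partial_i}$ and using Pinsker's inequality shows that $\mathbb E|\rho[\sigma_i]-m_i|$ is at most the mean of (10) plus $\sqrt{2I(\sigma_i;Y|\sigma_{\partial_i},\sigma_S)}$. Thus (4), (9) and (11) give

$$
\mathbb E\,\|\rho[\sigma]-\nu[\sigma]\|\le\sqrt{2\kappa^L}+10(D+2)^{2L}\sqrt{\eta_D}.
$$

Choose $L$, and then $D$, to make this at most $\varepsilon/8$.

The profile of $A_a$ is the mean of $\rho[\sigma]$ given $Y=a$. So at least half of the profiles lie within $\varepsilon/4$ of the convex hull of the at most $2^{|S|}$ values of $\nu[\sigma]$. This hull is covered by $K_1(\varepsilon,|S|)$ balls of radius $\varepsilon/4$. Two profiles within $\varepsilon/4$ of the same ball are within $\varepsilon$ of each other. Hence $K\le2K_1$. ∎

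### 4.4. Uniqueness of the RS solution

**Lemma 7.** *Equation (2) has at most one solution.*

*Proof.* For signed measures of total mass zero with finite first moments, define

$$
\langle\varrho,\varrho'\rangle=-\iint\log\cosh(x-x')\,\varrho(dx)\varrho'(dx').
$$

We use two representations. The identity $\log\cosh x=\int_{\mathbb R}\frac{1-\cos tx}{2t\sinh(\pi t/2)}\,dt$ gives, in terms of Fourier transforms,

$$
\langle\varrho,\varrho'\rangle=\int_{\mathbb R}\frac{\hat\varrho(t)\overline{\hat\varrho'(t)}}{2t\sinh(\pi t/2)}\,dt. \tag{12}
$$

Translation invariance and the addition formula for $\cosh$ give, for every $a\in\mathbb R$,

$$
\langle\varrho,\varrho\rangle=\sum_{q\ge1}\frac1q\Big(\int\tanh^q(x+a)\,\varrho(dx)\Big)^2. \tag{13}
$$

Let $W,W'$ be solutions. Both are symmetric and integrable. Let $\varrho$ be the difference of the corresponding laws of $x$, so that $\hat\varrho=e^{\alpha c(\hat W-1)}-e^{\alpha c(\hat W'-1)}$. The function $e^{\alpha c(w-1)}$ has slope between $0$ and $\alpha c$ on $w\le1$. Therefore (12) yields

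$$
\langle\varrho,\varrho\rangle\le\alpha c\,\langle\varrho,W-W'\rangle. \tag{14}
$$

By (2) and the symmetry of $\varrho$, the pairing $\langle\varrho,W-W'\rangle$ is the difference between the values of $-\mathbb E\int\log z_{k+1}\,\varrho(dx_0)$ under the two laws of $x_1,\dots,x_k$. Change these $k$ variables one at a time. Each change contributes an average of

$$
-\iint\log z_{k+1}\,\varrho(dx_0)\varrho(dx_l), \tag{15}
$$

in which $\psi$ and the other fields are fixed.

Summing out the other spins leaves a coupling $\hat J$ between $\tau_0$ and $\tau_l$. By permutation symmetry, it also leaves the *same* additional field $a$ on both. Lemma 5 and the FKG inequality, applied at $x_0=x_l=-a$, give $0\le t:=\tanh\hat J\le\theta_{k+1}$. Up to terms annihilated by $\varrho\otimes\varrho$,

$$
\log z_{k+1}=\log\big(1+t\tanh(x_0+a)\tanh(x_l+a)\big).
$$

So (15) equals the series (13) with its $q$th term multiplied by $(-t)^q$. It is at most $\theta_{k+1}^2\langle\varrho,\varrho\rangle$. Substituting in (14),

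$$
\langle\varrho,\varrho\rangle\le\alpha c\,\mathbb E[k\theta_{k+1}^2]\,\langle\varrho,\varrho\rangle=\kappa\langle\varrho,\varrho\rangle .
$$

Hence $\varrho=0$ and $W=W'$. ∎

### 4.5. Overlaps and free energy: proof of Theorem 1

By Theorem 2, the hypothesis of Lemma 4 holds for every $\varepsilon$, with $p_N=1/N$. Thus the left side of (5) vanishes for every test function. Compactness gives a solution $\pi$, and Lemma 7 gives $\hat\pi\to\pi$ in probability. The local statistics of the sampled state $\nu$ therefore converge to $\mathsf R_L(\pi)$ for every $L$. Below, cut-offs are removed using the uniform integrability of the degrees, of $k_\mu^2$ and of $k_\mu|\psi_\mu|$.

For (ii), share the term of each nonempty clone equally among its sites and use $L=1$. Empty clones obey the law of large numbers. This proves the limit for $\nu$, and averaging over $S$ and $\sigma^*$ proves it for $\omega$.

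For (iii), let $f_L(\mathsf t)$ be the mean root magnetisation under $\mathsf R_L(\pi)$, given $\mathsf t$. By Lemma 5(c), the Efron–Stein inequality and (3), its expected conditional variance is at most $\kappa^L$. Hence

$$
\limsup_N\ \mathbb E\,\frac1N\sum_i\big(m_i-f_L(\mathcal T_i)\big)^2\le\kappa^L .
$$

Two independently sampled states of the same network thus have asymptotically equal means. Both are pure, so samples from them have overlap $N^{-1}\sum_im_i^2+o(1)$ in probability. This tends to $\mathbb E\tanh^2x$.

For (i), we have $\mathbb E\,\mathrm{KL}(\nu\|\omega)\le r_N\log2$, so

$$
\log Z=H(\nu)+\sum_\mu\nu[U_\mu+\beta\psi_\mu M_\mu]+o(N).
$$

Lemma 2 gives $H(\nu)\le\mathcal S_0H+o(N)$. In the other direction, $\Gamma_{\rm B}(m)\ge\mathcal S_0H+\nu[U']$ by definition. So (4), (8) and Lemma 6 give $H(\nu)\ge\mathcal S_0H-\eta_DN-o(N)$. Letting $D\to\infty$,

$$
H(\nu)=\sum_is(m_i)+\sum_\mu\Big(H(\nu_{\partial\mu})-\sum_{i\in\partial\mu}s(m_i)\Big)+o(N).
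$$

Every term is now a local statistic, and the limit is the stated formula. ∎

## 5. Equilibrium analysis in the cross-talk phase

Throughout this section $\kappa>1$.

### 5.1. Instability of all RS solutions

Set $\psi=0$ and fix any solution $W$. Place i.i.d. fields $x_j$ on generation $L$ of $\mathcal T$, and compute the field that each earlier site receives from its subtree. By (2), these constructions are consistent in $L$. They define fields $x_j$ on the whole tree and, through the laws $b_{\mathsf t,y}$, a Markov field of spins. The subtrees at one generation, with their fields, are independent copies of the whole.

Let $\hat J_{ij}$ be the coefficient of $\sigma_i\sigma_j$ in the logarithm of their joint law. Put $t_{ij}=\tanh|\hat J_{ij}|$ and $t_{ii}=1$. With $C_{ij}$ the covariance of the two spins,

$$
|C_{ij}|\le|\phi_{ij}|\le t_{ij},\qquad t_{ij}\le t_{il}t_{lj}\ \text{ if the site }l\text{ lies between }i\text{ and }j. \tag{16}
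$$

The last inequality is of the type used in [21]. Summing out $\sigma_l$ in a field $h$ gives

$$
4\hat J_{ij}=\log\frac{\cosh2h+\cosh2(\hat J_{il}+\hat J_{lj})}{\cosh2h+\cosh2(\hat J_{il}-\hat J_{lj})},
$$

whose modulus is largest at $h=0$.

The number $t_{ij}$ does not depend on the branches at $i$ or $j$ that point away from the path between them. Hence

$$
\chi_L=\mathbb E\sum_{j\in\mathcal G_L}t_{oj}^2
$$

is finite and submultiplicative, and $\lambda=\lim\chi_L^{1/L}$ exists.

**Lemma 8.** *Every solution has $\lambda>1$.*

*Proof.* If $W=\delta_0$, then $\lambda=\kappa$. Suppose $W\ne\delta_0$. Given the infinite tree $\mathcal T$, the fields of one generation are independent. They are also symmetric, because the recursion is odd. Let $\operatorname{Var}_j$ denote variance in $x_j$, given $\mathcal T$ and the other fields of that generation. For $a\in\mathbb R$, put

$$
v_0(a)=\mathbb E\operatorname{Var}_o\tanh(a+x_o),\qquad v_1(a)=\mathbb E\sum_{j\in\mathcal G_1}\operatorname{Var}_j\tanh(a+x_o).
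$$

Apply the Efron–Stein inequality across the clones at $o$, and then within each clone. It gives $v_1\ge v_0$.

This inequality is strict. With positive probability the root has exactly three clones, each sending a field that is not deterministic given $\mathcal T$. Equality would force $\tanh(a+u_1+u_2+u_3)$ to be additive on the product of their symmetric supports. Its mixed difference over $\pm u_1,\pm u_2$ is

$$
\frac{2\sinh2w}{\cosh2w+\cosh2(u_1+u_2)}-\frac{2\sinh2w}{\cosh2w+\cosh2(u_1-u_2)},\qquad w=a\pm u_3 .
$$

For nonzero $u_1,u_2,u_3$, this cannot vanish for both values of $w$. By continuity, $v_1-v_0\ge c_D>0$ on $|a|\le JD$.

For $j\in\mathcal G_L$, let $a_j$ be the field on $j$ from its parent clone, with $a_o=0$. As a function of $x_j$, the root magnetisation is

$$
m_o=\text{const}+\phi_{oj}\tanh(a_j+x_j).
$$

Both $\phi_{oj}$ and $a_j$ are independent of the subtree at $j$ and its fields. Therefore $Q_L=\mathbb E\sum_{j\in\mathcal G_L}\operatorname{Var}_jm_o$ satisfies

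$$
Q_L=\mathbb E\sum_{j\in\mathcal G_L}\phi_{oj}^2v_0(a_j),\qquad Q_{L+1}=\mathbb E\sum_{j\in\mathcal G_L}\phi_{oj}^2v_1(a_j).
$$

Put $X_L=\mathbb E\sum_{j\in\mathcal G_L}\phi_{oj}^2$, with $X_0=1$ and $X_{-1}=0$. Choose $D$ so that a site has on average at most $1/4$ children through clones of size above $D$. If $i$ is the parent site of $j$, then $|\phi_{oj}|\le|\phi_{oi}|$. So such children contribute at most $X_{L-1}/4$ to $X_L$. All other sites have $|a_j|\le JD$, and hence

$$
Q_{L+1}-Q_L\ge c_D\big(X_L-\tfrac14X_{L-1}\big).
$$

Summing gives $X_{L+1}\ge Q_{L+1}\ge\frac34c_D\sum_{l\le L}X_l$. Thus $X_L$ grows exponentially, and $\chi_L\ge X_L$. ∎

### 5.2. Replica symmetry breaking: proof of Theorem 3

Suppose the theorem fails. For each $\varepsilon>0$ there are then an antigen law with $\mathbb E|\psi|\le\varepsilon$, a number $K$, a sequence of sizes and some $p_N\to0$ such that $\mathbb P(n(\varepsilon,p_N)\ge K)\to0$.

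Apply Lemma 4 to a countable determining family of test functions that involve the antigens only through the cut-off. Take a diagonal sequence as $\varepsilon\to0$. The expectations $\mathsf R_L(\pi)[f]$ converge to their values at $\psi=0$, uniformly in $\pi$. Passing to subsequences and selecting realisations, we obtain deterministic graphs and laws $\nu$ with the following properties:

- The laws $\nu$ are pure.
- For each fixed choice of parameters, the conclusion of Lemma 3 holds eventually.
- Only $o(N)$ clones lie on cycles shorter than $\log\log N$.
- For every $L$, the local statistics converge to $\mathsf R_L(\pi)$, where $\pi$ is a solution at $\psi=0$.

We show that these properties contradict Lemma 8.

*Step 1: a bound on the susceptibility.* Let $C$ be the covariance of $\nu$, and fix $L$ and $\Theta>0$. Define the *load* $\mathcal L(v)$ of a node as the sum of $C_{ij}^2$ over the ordered pairs of sites at distance $2L$ in $\mathcal B'$ whose path contains $v$. Put $P_{ij}=C_{ij}$ if $i,j$ are at distance $2L$ and every node on their path has load at most $\Theta$. Put $P_{ij}=0$ otherwise.

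We estimate $\tilde P$ by Haagerup's decomposition [22]. Root each component of the cover. Split $\tilde P$ into $2L+1$ parts, according to the distance from $i$ to the node of the path nearest the root. Within one part, that node is an ancestor of fixed order of both $i$ and $j$. The part is therefore a direct sum of blocks indexed by nodes, each of Frobenius norm at most $\sqrt\Theta$. Hence $\|\tilde P\|_{\rm op}\le(2L+1)\sqrt\Theta$.

The discarded pairs have total weight at most $\Theta^{-1}\sum_v\mathcal L(v)^2$. Lemma 3 thus gives

$$
\sum_{\mathrm{dist}(i,j)=2L}C_{ij}^2\le(2L+1)\sqrt\Theta\,N+\frac1\Theta\sum_v\mathcal L(v)^2+o(N).
$$

On $\mathcal T$, define

$$
\chi_L^{\rm SG}=\mathbb E\sum_{j\in\mathcal G_L}C_{oj}^2,\qquad q_L=\mathbb E\Big[\mathcal L(o)^2+\sum_{\mu:\,o\in\partial\mu}\mathcal L(\mu)^2\Big].
$$

Let $N\to\infty$ and then $D\to\infty$, noting that pruning only lowers the loads. The choice $\Theta=q_L^{2/3}$ gives

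$$
\chi_L^{\rm SG}\le(2L+2)\,q_L^{1/3}. \tag{17}
$$

*Step 2: the loads.* Let $w_r(i)$ be the sum of $t_{ij}^2$ over the descendants $j$ of $i$ that lie $r$ generations below it. Split a pair of paths at their last common site, and use (16) and $t\le1$. For a constant $C_1$,

$$
\mathbb E\,w_r(o)^2\le\chi_r+C_1\sum_{l<r}\chi_l\,\chi_{r-l-1}^2\le\lambda^{2r+o(r)} .
$$

By (16), every load appearing in $q_L$ is at most

$$
2\sum_{i\in\mathcal G_1}w_{L-1}(i)+\sum_{i\ne i'\in\mathcal G_1}\ \sum_{r+r'<L}w_r(i)\,w_{r'}(i').
$$

Distinct subtrees are independent, and the root degree and $|\mathcal G_1|$ have all moments. Hence $q_L\le\lambda^{2L+o(L)}$, and (17) becomes

$$
\chi_L^{\rm SG}\le\lambda^{2L/3+o(L)}. \tag{18}
$$

*Step 3: the contradiction.* Take $D$ as in Lemma 8. Paths whose first or last clone has size above $D$ contribute at most $\chi_{L-1}/2$ to $\chi_L$. Since $\lambda>1$, infinitely many $L$ have $\chi_L\ge\chi_{L-1}$. For these $L$, the remaining paths contribute at least $\chi_L/2$.

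Require in addition that neither endpoint has any other clone. This does not affect $t_{oj}$, and multiplies the expected contribution by $e^{-2\alpha c}$. Each endpoint then feels a field of modulus at most $JD$, so the four joint probabilities $p_{\pm\pm}$ of $(\sigma_o,\sigma_j)$ are bounded below. Since

$$
C_{oj}=4p_{+-}p_{-+}\big(e^{4\hat J_{oj}}-1\big),
$$

we get $|C_{oj}|\ge c_D't_{oj}$ with $c_D'>0$. Thus $\chi_L^{\rm SG}\ge\lambda^{L+o(L)}$ for infinitely many $L$, which contradicts (18). ∎

## 6. Conclusions

The critical surface of [1] was found by linearising about the state without antigens, but it also controls the network when antigens are present. Below the critical load, the RS theory is exact for every integrable distribution of antigen strengths. Even an opponent who sees the network, and chooses all signs and antigens, can create only boundedly many distinct responses.

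Above the critical load, with weak or absent antigens, no bounded number of pure states suffices. Without antigens, every RS solution is unstable, including the nonzero ones found by population dynamics. They may be accurate numerically, but none describes a pure state of the random network.

We have not treated the surface $\kappa=1$ itself, or strong antigens when $\kappa>1$. Nor does Theorem 3 determine the free energy in the cross-talk phase or the organisation of its states.

## Appendix A. Proof of the entropy bound

Let $\mathcal B_D$ be the subgraph of $\mathcal B$ induced by the nodes of degree at most $D$. It contains all links of $\mathcal B'$, and w.h.p. its number $E$ of links is of order $N$. Given its node set and degrees, it is a uniform simple bi-partite graph. We may generate it by matching ordered half-links uniformly, since for bounded degrees the result is simple with probability bounded below [23].

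*Counting.* Label the links by letters from a finite alphabet $\mathcal Y$. A labelling $y$ gives a word at each node. Group the nodes into classes $\mathcal V$ by side and degree. Let $p_{\mathcal V}$ be the empirical law of the words in a class, and let $p$ be that of the link labels. Put

$$
\hat S(y)=\sum_{\mathcal V}|\mathcal V|H(p_{\mathcal V})-E\,H(p).
$$

There are polynomially many choices of empirical laws. For each, at most $\exp\sum_{\mathcal V}|\mathcal V|H(p_{\mathcal V})$ assignments of words realise it. The matching respects a given assignment with probability at most

$$
\frac{\prod_a(Ep(a))!}{E!}\le(E+1)^{|\mathcal Y|}e^{-EH(p)} .
$$

By Markov's inequality, w.h.p. $\sum_ye^{-\hat S(y)}\le N^{O(1)}$. On this event the Gibbs inequality gives, for every random labelling $Y$,

$$
H(Y)\le\mathbb E\,\hat S(Y)+O(\log N). \tag{19}
$$

*Replication.* Apply (19), with alphabet $\mathcal Y^n$, to $n$ independent copies $\mathbf Y$ of $Y$.

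Let $v$ be uniform in a class. By concavity, $\mathbb E H(p_{\mathcal V})$ is at most the entropy of the replicated word $\mathbf Y_v$ with $v$ unobserved. This entropy equals

$$
n\operatorname{avg}_vH(Y_v)+I(v;\mathbf Y_v).
$$

The frequencies of the $n$ words are a sufficient statistic for $v$, so $I(v;\mathbf Y_v)\le|\mathcal Y|^D\log(n+1)$.

Put $\iota=\operatorname{avg}_{e,e'}I(Y_e;Y_{e'})$. By Pinsker's inequality, the empirical law $p$ of the replicated labels satisfies $\mathbb E\|p-\mathbb Ep\|_2^2\le\sqrt{2n\iota}$. If $\iota$ is below a threshold depending on $n$, continuity and concavity give

$$
\mathbb EH(p)\ge H(\mathbb Ep)-1\ge n\operatorname{avg}_eH(Y_e)-1 .
$$

Divide (19) by $n$, and take $n$ large but fixed. Whenever $\iota$ is below the threshold,

$$
H(Y)\le\sum_vH(Y_v)-\sum_eH(Y_e)+\delta N .
$$

All terms are $O(N)$, so adding a large multiple of $N\iota$ makes the inequality valid for every $Y$.

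Finally, take $Y_e=X_{B_\ell(e)}$ on the links of $\mathcal B'$, listed in order of site index, and a blank on the other links. At a non-isolated node of $\mathcal B'$, the word $Y_v$ carries the same information as $X_{B_{\ell+1}(v)}$. Isolated sites are included by subadditivity. This proves Lemma 2. ∎

## Appendix B. Proof of the spectral bound

Put $\Lambda(\Sigma)=\mathcal S_\ell(B\mapsto\log\det\Sigma_B)$.

*A Gaussian entropy bound.* Consider matrices $\Sigma$ with bounded entries and least eigenvalue bounded below by a positive constant. For any $\delta'>0$, we claim that w.h.p.

$$
\log\det\Sigma\le\Lambda(\Sigma)+\delta'N \tag{20}
$$

whenever $N^{-2}\sum_{ij}\Sigma_{ij}^2$ is small enough.

Let $X$ be centred Gaussian with covariance $\Sigma$, and let $\bar X$ be a finite quantisation of each coordinate. Write $\mathrm{TC}$ for the relative entropy of a joint law with respect to the product of its marginals. For disjoint regions, the Gaussian mutual information is at most a constant times the sum of the squared cross-covariances. Only $O(N)$ pairs of regions overlap, so $\iota_\ell$ is small for $\bar X$.

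Since $\mathcal S_\ell$ counts each site once, Lemma 2 and data processing give

$$
\mathcal S_\ell\,\mathrm{TC}(\bar X_B)\le\mathrm{TC}(\bar X)+\delta'N/4\le\mathrm{TC}(X)+\delta'N/4 .
$$

As the quantisation is refined, $\mathrm{TC}(\bar X_B)$ increases to

$$
\mathrm{TC}(X_B)=\tfrac12\Big(\sum_{i\in B}\log\Sigma_{ii}-\log\det\Sigma_B\Big).
$$

By Dini's theorem this convergence is uniform over the compact set of possible blocks. Fixing a fine enough quantisation in advance proves (20).

*A matrix that attains equality.* Let $A=(\|\tilde P\|_{\rm op}+\delta/2)1-P$. Both $A$ and its lift have bounded norm, and $\tilde A\succeq\delta/2$. Put $\tilde G_t=(\tilde A+t)^{-1}$ for $t\ge0$.

On the cover, the regions $B_{\ell+1}(v)$ form a junction tree with separators $B_\ell(e)$, and every nonzero entry of $\tilde A$ lies within one region. The formula for decomposable Gaussian models [24] reads

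$$
\tilde A+t=\sum_v\big((\tilde G_t)_{B_{\ell+1}(v)}\big)^{-1}-\sum_e\big((\tilde G_t)_{B_\ell(e)}\big)^{-1}, \tag{21}
$$

with each block extended by zero. It holds for finite principal submatrices of $\tilde A+t$, and passes to the limit because their inverses converge entrywise.

Evaluate $\Lambda$, and sums over sites, on the cover by using one lift of each region and site. Equation (21) says that the gradient of $\Lambda$ at $\tilde G_t$ is $A+t$. Hence

$$
\frac d{dt}\Lambda(\tilde G_t)=-\sum_i(\tilde G_t)_{ii}=\frac d{dt}\sum_i(\log\tilde G_t)_{ii}.
$$

Both differentiated quantities equal $-N\log t+o(1)$ as $t\to\infty$, so they agree at $t=0$.

On the finite graph put $G=\varphi(A)$, where $\varphi(x)=1/\max(x,\delta/2)$. Approximate $\varphi$ and $\log\varphi$ uniformly by polynomials. Since the girth of $\mathcal B'$ diverges, the entries of $G$ within regions, and the diagonal of $\log G$, agree with their counterparts for $\tilde G_0$ up to a uniform $o(1)$. Thus $\Lambda(G)=\log\det G+o(N)$, and the gradient of $\Lambda$ at $G$ is $A+o(1)$ entrywise.

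*Perturbation.* For $0<a\le1$, apply (20) to $G+aC$. This is allowed for small $\zeta$, because $\sum_{ij}G_{ij}^2=O(N)$. Taylor's theorem gives

$$
\log\det G\le\log\det(G+aC)\le\log\det G+a\operatorname{tr}(AC)+\big(C_1a^2+\delta'+o(1)\big)N ,
$$

where $C_1$ depends only on $D,\ell,\delta$. Choose $a$ small, then $\delta'$, then $\zeta$. We obtain $\operatorname{tr}(AC)\ge-\delta N/2$. Since $\operatorname{tr}C\le N$, Lemma 3 follows. ∎

## Appendix C. Derivation of the cavity equations

Fix an integer $T$, and let $N\to\infty$ before $T\to\infty$. By exchangeability, the average over all sites in (5) differs from the average over sites $1,\dots,T$ by $O(T^{-1/2})$ in $L^2$.

The balls $\mathcal T_1,\dots,\mathcal T_T$ are w.h.p. disjoint trees, and asymptotically independent copies of the first $L$ generations of $\mathcal T$. Remove their clones, with their antigens. Call the remaining network $\mathcal B^-$ and its Gibbs measure $\omega^-$. The interior sites of the balls become isolated. Given $\mathcal B^-$, the interior sites and the marked shapes of the balls, the $q$ sites of generation $L$ are a uniform sample without replacement from the other sites. Up to $o(1)$ in total variation, these *boundary sites* are i.i.d. uniform.

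*Change of measure.* Let $\mathbb Q$ be the law under which $\sigma^*$ is drawn from $\omega^-$ instead of $\omega$. Put $\nu^-=\omega^-(\cdot|\sigma_S=\sigma_S^*)$ and $m^-=\nu^-[\sigma]$. Then

$$
e^{-\Omega}\le\frac{d\mathbb P}{d\mathbb Q}\le e^{\Omega},\qquad\Omega=\sum_{\mu\text{ removed}}\Big(\frac J2k_\mu^2+2\beta|\psi_\mu|k_\mu\Big).
$$

For fixed $T$, the variable $\Omega$ is tight, so convergence in probability is the same under both laws. By Markov's inequality, $q+\Omega\le C_1T$ except with probability $\eta'+o(1)$. Here $\eta'>0$ is arbitrary, and $C_1$ does not depend on $T$ or $K$. It depends on the antigens only through the bound on $\mathbb E|\psi|$.

Under $\mathbb Q$, Lemma 1 shows that the boundary spins, together with one further uniformly chosen spin, are asymptotically independent under $\nu^-$. Reinserting the removed clones gives, in probability,

$$
\nu_{\mathcal T_t}=b_{\mathcal T_t,m^-}+o(1)\quad(t\le T),\qquad\|m-m^-\|=o(1). \tag{22}
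$$

*A finite list of candidates.* Draw $K$ independent copies of $\sigma^*$. Under $\mathbb P$, w.h.p. all the conditioning events have weight at least $p_N$. By hypothesis, two of their profiles are then within $\varepsilon$. By (22) and the change of measure, under $\mathbb Q$ w.h.p. two of the $K$ copies of $m^-$ are within $2\varepsilon$.

It follows that there is a list of $K$ vectors, determined by $\mathcal B^-$ and $S$, such that w.h.p. $m^-$ is within $2\varepsilon$ of its nearest member $\tilde m$. Indeed, if every list missed conditional probability at least $a$, the $K$ copies would be $2\varepsilon$-separated with conditional probability at least $a^K$.

We also need $m^-$ and $\tilde m$ to be close on the boundary sites, which under $\mathbb P$ are correlated with the choice of state. Under $\mathbb Q$, the exponential Markov inequality gives, for $h>0$,

$$
\mathbb Q\Big(\sum_{j\text{ boundary}}|m_j^--\tilde m_j|>\eta'T,\ \ q+\Omega\le C_1T\Big)\le e^{-h\eta'T}\big(1+\varepsilon e^{2h}\big)^{C_1T}+o(1).
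$$

Take $h=3C_1/\eta'$ and $\varepsilon\le\min(\eta',e^{-2h})$. The right side is then at most $e^{-2C_1T}+o(1)$. The same event has $\mathbb P$-probability at most $e^{-C_1T}+o(1)$.

*Averaging.* The function $y\mapsto f(\mathsf t,b_{\mathsf t,y})$ is uniformly Lipschitz. We may therefore replace $m^-$ by $\tilde m$ in $T^{-1}\sum_tf(\mathcal T_t,b_{\mathcal T_t,m^-})$, at a mean cost $O(\eta')$ in the limit.

Consider each of the $K$ listed vectors, and let $\tilde\pi$ be its empirical law. Chebyshev's inequality over the boundary sites shows that the corresponding average is within $O(T^{-1/2})$ of

$$
\frac1T\sum_t\int f(\mathcal T_t,b_{\mathcal T_t,y})\prod_j\tilde\pi(dy_j).
$$

As $K$ is fixed, this holds simultaneously for the whole list. The integrals are uniformly Lipschitz in $\tilde\pi$ for the Wasserstein distance, under which the laws on $[-1,1]$ form a compact space. By the law of large numbers, their average converges to $\mathsf R_L(\tilde\pi)[f]$ uniformly in $\tilde\pi$.

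Finally, for the selected vector, $\tilde\pi$ and $\hat\pi$ are within Wasserstein distance $2\varepsilon+o(1)$. The left side of (5) is therefore $O(\eta')$, with a constant depending only on $f$. Taking $\eta'$ small proves Lemma 4. ∎
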